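# Controlled Query Evaluation for Datalog Ontologies: A Simpler Undecidability Proof for Optimal Views

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Cuenca Grau, Kharlamov, Kostylev and Zheleznyakov that the existence of an optimal view is undecidable in Controlled Query Evaluation for Datalog with predicates of arity at most two. The proof replaces their folded Turing machine grid by a disjoint union of paths and one loop, whose optimality is witnessed by an explicit homomorphism.

## 1 Introduction

A system that answers queries over confidential data must take into account what its users can deduce. In Controlled Query Evaluation (CQE), which goes back to [Sicherman et al., 1983], a *policy* describes the secrets, and a *censor* withholds enough answers to keep them underivable. One way to implement a censor is to evaluate queries over a finite substitute for the data, called a *view*. The view is *optimal* if it protects the secrets and no further answer could be released safely.

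Cuenca Grau et al. (2015, Theorem 12) showed that one cannot decide whether an optimal view exists when the users' background knowledge is a Datalog ontology. This is the first result on optimal censors announced in their paper, and we take it as the main theorem. Their reduction arranges the run of a Turing machine on a grid. It uses rules that force initialisation, rules that align the grid, and six transition schemata with nine body atoms each. A finite view is obtained by folding the grid along its four sides. The optimality of this view is left unverified, and it fails for the view as written (see Section 5).

We prove the full theorem by a one-dimensional construction. In Section 4 we translate a two-counter machine into four fixed rules and one rule per instruction, each with at most two body atoms. The counters move along a path, and a path discloses the policy exactly when it is long enough for an accepting run. An optimal view must contain all the shorter paths, so it can be finite only if the machine accepts. Conversely, if the machine accepts, these paths and one loop carry an optimal view. Apart from basic facts about Datalog, we use only the undecidability of halting for two-counter machines.

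The complete proof is in Appendix A.1. Section 4.1, which is independent of it, treats the companion existence theorem for guarded tree-shaped instances without equality.

## 2 Preliminaries

Signatures are finite and consist of constants and predicates of arity at most two. As in [Cuenca Grau et al., 2015], the equality predicate $\approx$ may be used, and it then comes with its usual axioms. Factoring a structure by $\approx$ does not change the sentences it satisfies, so we interpret $\approx$ as the identity.

**Datasets and Ontologies.** A *fact* is a ground atom, and a *dataset* consists of finitely many facts. A (Datalog) *ontology* consists of finitely many rules $\varphi\to\alpha$. Here the *body* $\varphi$ is a conjunction of atoms, and the *head* $\alpha$ is an atom whose variables occur in $\varphi$.

**Queries.** A *conjunctive query* (CQ) has the form $\exists\vec y.\,\varphi(\vec x,\vec y)$ for a conjunction of atoms $\varphi$, again called its body. It is *Boolean* (a BCQ) if $\vec x$ is empty. Homomorphisms preserve BCQs. For an ontology $\mathcal O$ and a dataset $\mathcal D$, the theory $\mathcal O\cup\mathcal D$ has a finite *least model*, which satisfies exactly the BCQs that the theory entails.

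**Counter Machines.** A *two-counter machine* has finitely many states, including a start state $s$ and a final state $f$. Its configurations are triples of a state and two natural numbers. Each of its finitely many instructions leads from a state $q$ to a state $q'$ and performs one of the following on a specified counter:

- an *increment*;
- a *decrement*, enabled only if the counter is positive;
- a *zero test*, enabled only if the counter is zero.

A run from $(s,0,0)$ to $(f,0,0)$ is *accepting*, and the machine *accepts* if it has such a run. Acceptance is undecidable [Minsky, 1967, Chapter 14]. The usual halting problem takes this form once the machine loads its input by increments and empties its counters before it stops.

## 3 Basic Framework

The definitions in this section are those of [Cuenca Grau et al., 2015]. Queries are posed over the signature of the instance.

**Definition 1.** A Datalog *CQE instance* $\mathbf I=(\mathcal O,\mathcal D,P)$ consists of an ontology, a dataset, and a CQ $P$, the *policy*. A *censor* assigns to each CQ $Q$ a set of tuples of constants $\vec c$ such that $\mathcal O\cup\mathcal D\models Q(\vec c)$. Its *theory* consists of all the sentences $Q(\vec c)$ released in this way. The censor is *confidentiality preserving* if its theory and $\mathcal O$ together entail no $P(\vec c)$. It is *optimal* if it is maximal among the confidentiality preserving censors under inclusion of answer sets.

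**Definition 2.** A *view* is a dataset $\mathcal V$ that may use fresh constants besides the symbols of $\mathbf I$. Its censor returns $\vec c$ for $Q$ if both $\mathcal O\cup\mathcal D$ and $\mathcal O\cup\mathcal V$ entail $Q(\vec c)$. A view is *optimal* if its censor is.

The theory $\mathsf{Th}(\mathcal V)$ of this censor is the set of BCQs entailed by both $\mathcal O\cup\mathcal D$ and $\mathcal O\cup\mathcal V$. Call a set $T$ of BCQs *harmless* if $\mathcal O\cup\mathcal D\models T$ and $\mathcal O\cup T$ entails no $P(\vec c)$. Then

$$\mathcal V\text{ is optimal}\quad\text{iff}\quad\mathsf{Th}(\mathcal V)\text{ is a maximal harmless set.}\tag{$*$}$$

Indeed, a larger censor releases a BCQ outside $\mathsf{Th}(\mathcal V)$. Conversely, any further BCQ entailed by $\mathcal O\cup\mathcal D$ can be released by changing the censor on that one query.

## 4 Optimal View Censors

We begin with an instance in which every view is too small to be optimal.

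**Example 3.** Let the ontology consist of rules (1) and (2) in Table 1, let the dataset be $\{Z(a),S(a,a)\}$, and let the policy be $\exists x\exists y.\,S(x,y)\wedge Z(y)$. In a model where the policy is false, an $S$-walk from a $Z$-element never repeats an element. A confidentiality preserving view therefore entails such walks only up to some length. Adding a longer path on fresh constants discloses nothing, so no view is optimal. ◊

We now let a machine decide which of these paths are harmless. For a two-counter machine $M$, the instance $\mathbf I_M=(\mathcal O,\mathcal D,P)$ uses a unary predicate $Z$ (zero), a binary predicate $S$ (successor), and a binary predicate $q$ for each state $q$. The ontology is given in Table 1, and

$$\mathcal D=\{Z(a),S(a,a)\}\cup\{q(a,a)\mid q\text{ a state}\},$$

$$P=\exists x\exists y.\,Z(x)\wedge Z(y)\wedge f(x,y).$$

| | Rule | Purpose |
|---|---|---|
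| (1) | $S(x,y)\wedge S(x,z)\to y\approx z$ | at most one successor |
| (2) | $S(y,x)\wedge S(z,x)\to y\approx z$ | at most one predecessor |
| (3) | $S(x,y)\wedge Z(y)\to f(y,y)$ | a predecessor of zero discloses $P$ |
| (4) | $Z(x)\to s(x,x)$ | start of the run |
| (5) | $q(x,y)\wedge S(x,z)\to q'(z,y)$ | increment |
| (6) | $q(x,y)\wedge S(z,x)\to q'(z,y)$ | decrement |
| (7) | $q(x,y)\wedge Z(x)\to q'(x,y)$ | zero test |

*Table 1: The ontology of $\mathbf I_M$. Each instruction from $q$ to $q'$ on the first counter contributes the appropriate rule among (5)–(7). For the second counter, exchange the two arguments of $q$ and of $q'$.*

**Theorem 4** (Cuenca Grau et al., 2015). *No algorithm decides whether a given Datalog CQE instance has an optimal view.*

*Proof (idea).* We show that $\mathbf I_M$ has an optimal view iff $M$ accepts. If $M$ does not accept, paths of every length are harmless, and we argue as in Example 3. If $M$ accepts, only finitely many paths are harmless. We take one copy of each, the loop $S(a,a)$, and every state atom from which the policy cannot be derived. Any harmless extension maps back to this view: paths that start in $Z$ go to their copies, and everything else goes to $a$. ∎

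### 4.1 Guarded Tree-Shaped Datalog

A body is *guarded* if one of its atoms, a *guard*, contains all its variables. It is *multi-linear* if every atom is a guard, and *linear* if it has a single atom. It is *tree-shaped* if its binary atoms, read as undirected edges, form a tree; in particular, there are no loops or parallel edges. An instance has one of these properties if the bodies of its policy and of all its rules do.

The next result consists of the guarded and linear clauses of Theorem 14 in [Cuenca Grau et al., 2015]. We exclude equality explicitly, since its axioms are not guarded. Appendix A.2 gives a proof without a case analysis on the form of the rules.

**Theorem 5.** *Every guarded tree-shaped Datalog instance $\mathbf I=(\mathcal O,\mathcal D,P)$ without equality has an optimal view, computable in time $2^{O(|\mathcal O|+|P|)}\cdot|\mathbf I|^{O(1)}$. If $\mathbf I$ is also linear, it has exactly one optimal censor.*

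The remaining clause of their theorem asserts polynomial time for multi-linear instances. The following example shows that it does not hold as stated.

**Example 6.** Take the rules $A_i(x)\wedge B_i(x)\to C(x)$ and the facts $A_i(a),B_i(a)$ for $1\le i\le n$, with policy $\exists x.\,C(x)$. Consider the $2^n$ queries $\exists x.\bigwedge_i X_i(x)$ with $X_i\in\{A_i,B_i\}$. Each can be satisfied at a fresh constant without firing a rule, so an optimal view entails them all. A common witness for two of them would disclose the policy. Hence every optimal view has at least $2^n$ constants. ◊

## 5 Related Work

The closest work is [Cuenca Grau et al., 2015], which contains the only earlier proof of Theorem 4 known to us. We borrow two of its ideas: a dataset with one constant, and an unbounded family of harmless queries that no finite view can entail. Functionality was used to rule out optimal views in [Cuenca Grau et al., 2013]. In Theorem 5, the copies of constants indexed by types also come from the 2015 paper, and our verification is a filtration argument of the kind familiar from modal logic. Later research on CQE has considered query answering over all optimal censors [Lembo et al., 2019].

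The original undecidability proof has a gap, which explains why our view contains more than the run of the machine. In the notation of its Appendix A.2, the query $\exists x.\,C_{q_0}(x)\wedge T(x,x)$ follows from the ontology and the data. It does not follow from the ontology and the folded grid, where $C_{q_0}$ holds only at the origin and $T$-loops occur only in the two boundary columns. Yet adding $C_{q_0}(c)$ and $T(c,c)$ for a fresh $c$ fires no rule and creates no match of the policy. The folded grid is therefore not optimal.

Representing counter machine states by binary predicates is a classical technique of Aanderaa and Börger; see [Börger et al., 1997]. Counter machines were simulated in Datalog by Gaifman et al. (1993) in their study of boundedness. Rydval (2024) used context-free grammars to show that it is undecidable whether a Datalog program solves a finite-domain constraint satisfaction problem. That result does not directly give Theorem 4: the derived predicates of such a program are absent from its inputs, whereas a CQE user can query them.

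## 6 Conclusions

We proved that the existence of optimal views for Datalog is undecidable by running a two-counter machine on paths. The simplification comes from the fact that every model in which the policy is false has a transparent shape. Its components with a zero are paths, and all its other components can be sent to one loop. Optimality then reduces to checking a single homomorphism.

## A Appendix (Proofs)

### A.1 Proofs for Section 4

Fix a machine $M$ and let $\mathbf I_M=(\mathcal O,\mathcal D,P)$. Call a structure *safe* if it satisfies $\mathcal O$ but not $P$. Every BCQ follows from $\mathcal O\cup\mathcal D$, by sending all its variables to $a$. So a set of BCQs is harmless iff it holds in some safe structure.

The *components* of a structure are the connected components of $S$, with directions ignored, regarded as structures for $S$ and $Z$ only. For $1\le n\le\omega$, the *chain* $C_n$ has the natural numbers below $n$ as its elements, with $S$ the successor relation and $Z=\{0\}$. The chain is *short* if $M$ has no accepting run in which both counters stay below $n$. If $M$ accepts, there are finitely many short chains, and all are finite. Otherwise every chain is short.

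In any structure, rules (5)–(7) define *moves* between state atoms $q(u,v)$, whether or not these atoms are true. A move leads from the state atom in the body of a rule instance to its head, provided that the $S$- or $Z$-atom in the body is true. A state atom is *fatal* if zero or more moves lead from it to some $f(u',v')$ with $u',v'\in Z$. We use three observations.

- **(F1)** In a safe structure no true atom is fatal, because moves preserve truth and $P$ is false.
- **(F2)** A move keeps each argument in its component, and neither the moves nor the final test compare the two arguments. So whether $q(u,v)$ is fatal depends only on $q$ and on the isomorphism types of the component of $u$ with $u$ marked and the component of $v$ with $v$ marked. If either component has no $Z$-element, the atom is not fatal.
- **(F3)** If a component is a chain with first element $z$, then $s(z,z)$ is fatal iff the chain is not short. Indeed, the moves on a chain are exactly the steps of $M$ whose counter values lie in it.

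**Lemma 7.** *In a safe structure, every component with a $Z$-element is isomorphic to a short chain.*

*Proof.* By (3) and the falsity of $P$, no $Z$-element has a predecessor. By (1) and (2), each element has at most one successor and at most one predecessor. Hence the component of $z\in Z$ is a finite or infinite path that starts at $z$, repeats no element, and contains no other $Z$-element. By (4), $s(z,z)$ is true, so this chain is short by (F1) and (F3). ∎

For a structure $F$ over $S$ and $Z$, let $F^+$ be its expansion in which exactly the non-fatal state atoms are true.

**Lemma 8.** *If each component of $F$ is a short chain or a single $S$-loop outside $Z$, then $F^+$ is safe.*

*Proof.* Rules (1) and (2) hold in $F$, and the body of (3) has no match. Rule (4) holds by (F3). Rules (5)–(7) hold because an atom with a move to a fatal atom is itself fatal. Finally, $P$ is false because every $f(u,v)$ with $u,v\in Z$ is fatal. ∎

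**Theorem 4.** *No algorithm decides whether a given Datalog CQE instance has an optimal view.*

*Proof.* Since $\mathbf I_M$ is computable from $M$, it suffices to show that $M$ accepts iff $\mathbf I_M$ has an optimal view.

($\Rightarrow$) Suppose that $M$ accepts. Let $F$ be the disjoint union of the loop $\{S(a,a)\}$ and one copy of each short chain, built from fresh constants. Since $F$ is finite, the facts of $F^+$ form a view $\mathcal V$. By Lemma 8, $F^+$ is safe. Hence $\mathsf{Th}(\mathcal V)$ consists of the BCQs true in $F^+$, and it is harmless.

Now let $\mathsf{Th}(\mathcal V)\cup\{Q\}$ hold in a safe structure $\mathcal J$. Using Lemma 7, define $h\colon\mathcal J\to F^+$ by mapping each component with a $Z$-element isomorphically onto its copy in $F$, and all other elements to $a$. We check that $h$ is a homomorphism.

- It preserves $S$ and $Z$ by construction.
- It preserves the constant $a$. Indeed, $S(a,a)\in\mathsf{Th}(\mathcal V)$, so the component of $a$ in $\mathcal J$ is not a chain.
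- Let $q(u,v)$ be true in $\mathcal J$. By (F1) it is not fatal. Either $h$ sends one of $u,v$ to $a$, or it maps each of their components isomorphically onto a component of $F$. In both cases $q(h(u),h(v))$ is not fatal by (F2), so it is true in $F^+$.

Thus $F^+\models Q$, that is, $Q\in\mathsf{Th}(\mathcal V)$. By ($*$), $\mathcal V$ is optimal.

($\Leftarrow$) Suppose that $M$ does not accept, and let $\mathcal V$ be any view with $\mathsf{Th}(\mathcal V)$ harmless. The least model $\mathcal H$ of $\mathcal O\cup\mathcal V$ satisfies $\mathsf{Th}(\mathcal V)$, and it is safe because $P\notin\mathsf{Th}(\mathcal V)$. Let $n$ be its number of elements, and let

$$Q=\exists x_0\ldots\exists x_n.\ Z(x_0)\wedge S(x_0,x_1)\wedge\dots\wedge S(x_{n-1},x_n).$$

By Lemma 7, a match of $Q$ in $\mathcal H$ would need $n+1$ distinct elements. So $Q\notin\mathsf{Th}(\mathcal V)$.

The chain $C_{n+1}$ is short, so $C_{n+1}^+$ is safe by Lemma 8. The bodies of $P$ and of all rules are connected, and no constants occur in $P$ or $\mathcal O$. The disjoint union of $\mathcal H$ and $C_{n+1}^+$ is therefore safe as well. It satisfies $\mathsf{Th}(\mathcal V)\cup\{Q\}$, so $\mathcal V$ is not optimal by ($*$). ∎

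The theorem also holds for instances without equality. Replace $\approx$ by an ordinary predicate $E$, and add the Datalog rules for symmetry, transitivity, replacement, and reflexivity on the arguments of true atoms. In any model, extend $E$ reflexively to the remaining elements and factor by it. This preserves the rules, all true BCQs, and the falsity of $P$. So $E$ may again be taken to be the identity, and the same proof applies.

### A.2 Proofs for Section 4.1

*Proof of Theorem 5.* Let $K$ be the set of constants of $\mathbf I$, and let $\mathcal H$ be the least model of $\mathcal O\cup\mathcal D$. Call a dataset *closed* if it is closed under $\mathcal O$ and satisfies no $P(\vec c)$ with $\vec c$ over $K$. Fix a maximal closed subset $G$ of $\mathcal H$. It can be found greedily from the empty set, by trying to add each fact together with its consequences. This takes polynomial time, since bodies have at most two variables.

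Consider the body atoms of $\mathcal O$ and $P$ that have exactly one occurrence of a variable, renamed to $x$. A *type* is a set of such atoms, and the type of a constant in a dataset consists of those that are true of it. In a guarded tree-shaped body, the guard contains each variable exactly once, and every other atom has at most one variable occurrence. Consequently:

- **(T)** Whether a match of the guard is a match of the whole body depends only on the facts over $K$ and the types of the matched constants.

Introduce a fresh constant $c_\tau$ for each $c\in K$ and each type $\tau$. A dataset over $K$ and these constants is *well-typed* if

- it is closed, and its facts over $K$ are exactly $G$;
- each $c_\tau$ occurring in it has type $\tau$;
- replacing each $c_\tau$ by $c$ maps it into $\mathcal H$.

In particular, $G$ is well-typed. Let $\mathcal V$ be the union of all well-typed datasets.

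**Confidentiality preservation.** The facts of $\mathcal V$ over $K$ are $G$, and each $c_\tau$ occurring in $\mathcal V$ has type $\tau$. A match of a body in $\mathcal V$ sends the guard into some well-typed dataset, and by (T) it is a match in that dataset. Hence $\mathcal V$ is closed and $\mathsf{Th}(\mathcal V)$ is harmless.

**Optimality.** Let $\mathsf{Th}(\mathcal V)\cup\{Q\}$ be harmless. Replace the variables of $Q$ by new constants, add $G$, and close under $\mathcal O$. The resulting dataset $B$ is closed, since $G\subseteq\mathsf{Th}(\mathcal V)$. As $\mathcal H$ satisfies $\mathcal O$, $G$ and $Q$, there is a homomorphism $h\colon B\to\mathcal H$ fixing $K$. The facts of $B$ over $K$ thus form a closed subset of $\mathcal H$ containing $G$, which equals $G$ by maximality.

Rename each new constant $d$ to $h(d)_\tau$, where $\tau$ is its type in $B$, and call the result $W$. This changes neither the types nor the facts over $K$. Every match of a body in $W$ lifts to $B$: lift the guard and apply (T). So $W$ is closed, and hence well-typed. Since $Q$ holds in $W\subseteq\mathcal V$, we have $Q\in\mathsf{Th}(\mathcal V)$, and $\mathcal V$ is optimal by ($*$).

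**Complexity.** Given a fact $\alpha$, take $G$, $\alpha$, and the facts prescribed by $\tau$ for each $c_\tau$ in $\alpha$, and close them under $\mathcal O$. The result is contained in every well-typed dataset containing $\alpha$, and it is well-typed whenever such a dataset exists. Thus $\alpha\in\mathcal V$ iff this closure is well-typed, which can be tested in polynomial time. There are $2^{O(|\mathcal O|+|P|)}\cdot|\mathbf I|^{O(1)}$ facts to test.

**Uniqueness.** If $\mathbf I$ is linear, a derivation of $P(\vec c)$ from $\mathcal O$ and a set of BCQs uses only one atom of one query. The union of all harmless sets is therefore harmless, and the censor that releases exactly this union is the only optimal one. ∎
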